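# A short proof of the complexity bound for optimal transport with graph-structured cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal optimal transport (MOT) becomes tractable when its cost decomposes along a graph of small tree-width. Fan, Haasler, Karlsson and Chen showed that randomized Sinkhorn belief propagation then reaches accuracy $\epsilon$ in $\tilde{\mathcal O}(\bar d(\mathcal T)\,m\,q^2n^{w(G)+1}R^2\epsilon^{-2})$ expected operations. Here $q$ of the $m$ marginals are prescribed, each has $n$ points, $\bar d(\mathcal T)$ is an average distance in a junction tree, and $R$ bounds the effect of one prescribed coordinate on the cost. We give a short, self-contained proof. A single two-sided comparison with the value of the linear program yields both the accuracy of the output and the number of iterations. The regularized problem and its optimizer, the division of the run into phases, and martingale concentration are not needed. The proof also gives the high-probability bound, with the average distance in place of the diameter.

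## 1 Introduction

Optimal transport asks for the cheapest coupling of two distributions, and matrix scaling has been a standard way to compute it since the work of Cuturi (2013). The multi-marginal version couples $m$ variables $\mathbf x=(x_1,\dots,x_m)$, each with $n\ge2$ values. Probability vectors $\mu_k$ are prescribed for the indices $k$ in a set $\Gamma$ of size $q\ge 2$. Writing $P_k(\mathbf B)$ for the $k$-th marginal of a tensor $\mathbf B$, the problem is

$$
\mathrm{OPT}=\min\{\langle \mathbf C,\mathbf B\rangle:\ \mathbf B\ge0,\ P_k(\mathbf B)=\mu_k\text{ for all }k\in\Gamma\}.\tag{1}
$$

An *$\epsilon$-approximation* is a feasible tensor of cost at most $\mathrm{OPT}+\epsilon$.

**Related work:** For two marginals, Altschuler et al. (2017) combined Pinsker's inequality with a rounding step to bound the complexity of Sinkhorn's algorithm. Dvurechensky et al. (2018) improved the dependence on the accuracy to $\epsilon^{-2}$. They bound the gap to the regularized dual optimum, telescope its reciprocal in a first phase, and telescope the gap itself in a second. Luo et al. (2023) give a streamlined version, and Peyré (2026) develops the regularized-gap method for general Bregman projections. Multi-marginal Sinkhorn algorithms are analyzed by Lin et al. (2022) and Augustino et al. (2026).

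The theorem proved here is due to Fan et al. (2022), and its analysis is reused in Fan et al. (2024). Because their updates are random, they cut the first phase into dyadic subphases. They apply a martingale lemma of Altschuler and Parrilo (2023) to every phase and take a weighted union bound. Accuracy is proved separately, through the optimality conditions of a perturbed regularized problem and a second rounding. We know of no simpler proof of their theorem in the literature.

**Our contribution:** We observe that a proof of accuracy can also serve as the proof of convergence. Let $D_t$ be the value of the current potentials, $e_t$ the marginal error, and $\widehat{\mathbf B}_t$ the rounded iterate. Taking the logarithm of the iterate leads to

$$
\mathrm{OPT}\le\langle\mathbf C,\widehat{\mathbf B}_t\rangle\le D_t+Re_t\le \mathrm{OPT}+\epsilon/2+Re_t .
$$

When $e_t$ is small, this says that $\widehat{\mathbf B}_t$ is accurate. When $e_t$ is large, it combines with Pinsker's inequality to show that the bounded quantity $1/(\mathrm{OPT}+\epsilon-D_t)$ grows by a fixed amount in expectation. One telescoping sum then bounds the number of iterations. Table 1 compares the two proofs.

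| Step | Fan et al. (2022) | This paper |
|---|---|---|
| Reference value | Regularized dual optimum, with bounds on an optimizer | Value of (1) |
| Accuracy | Perturbed problem, KKT conditions, two roundings | Lemma 1 |
| Gap versus marginal error | Separate convexity argument | Lemma 1 again |
| Expected iterations | Dyadic phases, a final phase, a martingale lemma | One telescoping sum |
| High probability | Concentration in each phase, union bound | Markov's inequality, repeated |

*Table 1: Ingredients of the two proofs.*

The remaining ingredients are known, and we prove them where they are used. The oscillation bound for the potentials and the ascent estimate correspond to Lemmas 1 and 3 of Fan et al. (2022), which follow the two-marginal works above. Telescoping a reciprocal gap is classical in coordinate descent (Nesterov, 2012). Rescaling a potential to bound a hitting time is standard in drift analysis (Lengler, 2020), and Lemma 3 is the usual restart argument. Certificates of accuracy for unregularized transport appear, for example, in Chin and Schiffer (2026). What we add is the use of one such certificate to count the iterations as well.

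**Notation:** Products, quotients, $\exp$ and $\log$ of tensors are entrywise, and logarithms are natural unless indicated. For probability vectors, $\mathrm{KL}(a\,|\,b)=\langle a,\log(a/b)\rangle$. We use two textbook facts from information theory: Pinsker's inequality $\mathrm{KL}(a\,|\,b)\ge\frac12\|a-b\|_1^2$, and the entropy bound $-\langle a,\log a\rangle\le\log n$ on at most $n$ points. Operations are counted in exact real arithmetic.

## 2 Graph-structured MOT

The cost is structured by a graph $G=(V,E)$ on $V=\{1,\dots,m\}$ if

$$
\mathbf C(\mathbf x)=\sum_{(j,k)\in E}C^{(j,k)}(x_j,x_k),\qquad C^{(j,k)}\ge0 .
$$

Throughout, $R>0$ is any number such that

$$
|\mathbf C(\mathbf x)-\mathbf C(\mathbf y)|\le R\quad\text{whenever }\mathbf x,\mathbf y\text{ differ only in one coordinate }k\in\Gamma.\tag{2}
$$

Suppose that $G$ is a tree with leaf set $\Gamma$, and let $\ell_k$ be the neighbour of $k\in\Gamma$. Then (2) holds for $R=\max_{k\in\Gamma}\|C^{(k,\ell_k)}\|_\infty$, the constant used by Fan et al. (2022).

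**Example 1** (Barycenters). The barycenter of $L$ distributions under a ground cost $C$ corresponds to a star with $L$ leaves and cost $C/L$ on every edge. Here $q=L$, $m=L+1$ and $R=\|C\|_\infty/L$.

Points where some $\mu_k$ vanishes carry no mass in any feasible tensor or any iterate. We delete them from the range of $x_k$, so that $\mu_k>0$.

## 3 Sinkhorn belief propagation

**Scaling.** Fix $\eta>0$ and let $\mathbf M(\mathbf x)=n^{q-m}\prod_{k\in\Gamma}\mu_k(x_k)$, which is a probability tensor. The iterates are

$$
\mathbf B_t(\mathbf x)=\mathbf M(\mathbf x)\exp\Big(\frac{\sum_{k\in\Gamma}\lambda_k^t(x_k)-\mathbf C(\mathbf x)}{\eta}\Big),\tag{3}
$$

starting from $\lambda_k^0=0$ and any $k_0\in\Gamma$. Iteration $t\ge1$ draws $k=k_t$ uniformly from $\Gamma\setminus\{k_{t-1}\}$ and changes only the $k$-th potential:

$$
\lambda_k^{t}=\lambda_k^{t-1}+\eta\log\frac{\mu_k}{P_k(\mathbf B_{t-1})}.\tag{4}
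$$

Thus $P_{k_t}(\mathbf B_t)=\mu_{k_t}$, and $\mathbf B_t$ is a probability tensor for every $t\ge1$. These are the iterates of Fan et al. (2022), since our factor $n^{q-m}$ cancels in the first update. For $t\ge1$ put

$$
D_t=\sum_{k\in\Gamma}\langle\lambda_k^t,\mu_k\rangle,\qquad e_t=\sum_{k\in\Gamma}\|P_k(\mathbf B_t)-\mu_k\|_1 .
$$

**Rounding.** Write $\nu_k=P_k(\mathbf B_t)$ and draw $\mathbf x$ from $\mathbf B_t$. Independently for each $k\in\Gamma$, keep $x_k$ with probability $\min\{1,\mu_k(x_k)/\nu_k(x_k)\}$, and otherwise redraw it with law proportional to $(\mu_k-\nu_k)_+$. Let $\widehat{\mathbf B}_t$ be the law of the result.

This is the usual maximal coupling. Coordinate $k$ is redrawn with probability $\frac12\|\nu_k-\mu_k\|_1$, and its new law is $\min(\mu_k,\nu_k)+(\mu_k-\nu_k)_+=\mu_k$. Hence $\widehat{\mathbf B}_t$ is feasible. By (2), each redraw changes the cost by at most $R$, so

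$$
\langle\mathbf C,\widehat{\mathbf B}_t\rangle\le\langle\mathbf C,\mathbf B_t\rangle+\tfrac12Re_t.\tag{5}
$$

The transition matrix $Q_k$ of coordinate $k$ is diagonal plus rank one, so it can be applied to a table in time linear in the size of the table. On the edge joining a leaf $k$ to an unconstrained vertex, it shrinks the overfull columns of the edge marginal and adds a rank-one correction. This is the rounding of Altschuler et al. (2017) as used by Fan et al. (2022).

**Propagation.** Let $G$ be a tree. Place a node at the midpoint of each edge to obtain a tree $\mathcal T$ with $N=2m-1$ nodes. These nodes, called *clusters*, are the sets $\{k\}$ for $k\in V$ and $\{j,k\}$ for $(j,k)\in E$. We pass messages in the form due to Lauritzen and Spiegelhalter (1988); see Teh and Welling (2003) for the combination of propagation and scaling.

Store the iterate as a product $\prod_c\beta_c(\mathbf x_c)$ of positive tables, one per cluster. Such a product for $\mathbf B_0$ can be read off from (3). Call the product *rooted at $r$* if, for every $c\ne r$, summing $\beta_c$ over the variables in $c\setminus c'$ gives $1$, where $c'$ is the next cluster towards $r$. In that case $\beta_r$ is the marginal on $r$. Indeed, for a leaf $c\neq r$ the variables in $c\setminus c'$ occur in no other cluster, so summing over them removes $\beta_c$, and we continue on the smaller tree.

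A *move* from $c$ to an adjacent cluster $c'$ is the operation

$$
h\leftarrow\sum_{\mathbf x_{c\setminus c'}}\beta_c,\qquad \beta_c\leftarrow\beta_c/h,\qquad\beta_{c'}\leftarrow\beta_{c'}h .
$$

It takes $\mathcal O(n^2)$ operations, preserves the product, and transfers a root at $c$ to $c'$. This gives three procedures.

- To initialize, root the product at $\{k_0\}$ by $N-1$ moves from the leaves inwards.
- To perform (4), carry the root to $\{k_t\}$ and overwrite its table by $\mu_{k_t}$. This takes $\operatorname{dist}(k_{t-1},k_t)$ moves, where $\operatorname{dist}$ is the distance in $\mathcal T$.
- To find all cluster marginals, and hence $e_t$ and the $Q_k$, carry the root once around $\mathcal T$ in $2(N-1)$ moves.

Let $\bar d=\bar d(\mathcal T)\le N$ be the average of $\operatorname{dist}(j,k)$ over distinct $j,k\in\Gamma$. It is twice the corresponding average $\bar d(G)$ in $G$. It can be computed in $\mathcal O(N)$ operations by counting the pairs that each edge separates.

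> **Algorithm 1** ($\epsilon$-approximation of graph-structured MOT)
>
> Set $\eta=\dfrac{\epsilon}{2m\log n}$, $\ \epsilon'=\dfrac{\epsilon}{8R}$ and $p=\bar d/N$. For $t=1,2,\dots$:
>
> 1. Draw $k_t$ and perform the update (4).
> 2. With probability $p$, compute $e_t$ and stop if $e_t<\epsilon'$.
>
> At the stopping time $\tau$, return $\widehat{\mathbf B}_\tau$, represented by the tables $\beta_c$ and the matrices $Q_k$.

**Remark 1.** Fan et al. (2022) use the same $\eta$ and $\epsilon'$. They test at every iteration and leave the test out of the operation count. Taking $p=\bar d/N$ lets us pay for it. On the same indices $k_t$, the choice $p=1$ stops no later, so all our bounds also hold for their version under their accounting.

## 4 Analysis of tree-structured MOT

We state three lemmas, which are proved in Appendix A, and then derive the complexity bound. We regard the iteration as continuing after $\tau$, and write $\mathbb E_t$ for expectation given all random choices in the first $t$ iterations. The lemmas and Theorem 1 use no property of the cost except (2).

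The first lemma is the two-sided comparison with the linear program.

**Lemma 1.** *For all $t\ge1$,*

$$
\mathrm{OPT}\le\langle\mathbf C,\widehat{\mathbf B}_t\rangle\le D_t+Re_t\qquad\text{and}\qquad D_t\le\mathrm{OPT}+\eta\, m\log n .
$$

The second measures the progress made by one update.

**Lemma 2.** *For all $t\ge1$ we have $D_{t+1}\ge D_t$ and*

$$
\mathbb E_t[D_{t+1}-D_t]\ge\frac{\eta\,e_t^2}{2(q-1)^2}.
$$

The third turns a bound on the expected remaining work into a tail bound.

**Lemma 3.** *For $t\ge1$, let $Z_t\in[0,z]$ be determined by the first $t$ iterations. Suppose that $\mathbb E_s\sum_{t>s}Z_t\le A$ for all $s\ge0$, where $A>0$ is a constant. Then for every integer $j\ge0$,*

$$
\mathbb P\Big(\sum_{t\ge1}Z_t>(2A+z)j\Big)\le2^{-j}.
$$

We can now count the iterates that would fail the test.

**Theorem 1.** *With the parameters of Algorithm 1, for every $s\ge0$,*

$$
\mathbb E_s\,\#\{t>s:\ e_t\ge\epsilon'\}\le K:=\frac{648\,m\,q^2R^2\log n}{\epsilon^2}.
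$$

*Proof.* Let $g_t=\mathrm{OPT}+\epsilon-D_t$. Since $\eta m\log n=\epsilon/2$, Lemma 1 gives

$$
\epsilon/2\le g_t\le\epsilon+Re_t .
$$

In particular, $g_t\le9Re_t$ whenever $e_t\ge\epsilon'$. By Lemma 2 we have $g_{t+1}\le g_t$, and therefore

$$
\mathbb E_t\Big[\frac1{g_{t+1}}-\frac1{g_t}\Big]\ge\frac{\mathbb E_t[D_{t+1}-D_t]}{g_t^2}\ge\frac{\eta}{2(q-1)^2}\Big(\frac{e_t}{g_t}\Big)^2.\tag{6}
$$

The right side is at least $\eta/(162q^2R^2)$ whenever $e_t\ge\epsilon'$. Apply $\mathbb E_s$ and sum over $t>s$. The left side telescopes to at most $2/\epsilon$, so the expected count is at most $324q^2R^2/(\eta\epsilon)=K$. ∎

**Theorem 2.** *Let $G$ be a tree. Algorithm 1 stops almost surely and returns an $\epsilon$-approximation of (1). For a universal constant $c_0$ and all $\delta\in(0,\frac12)$, its number $T$ of operations satisfies*

$$
\mathbb E[T]\le c_0W,\qquad\mathbb P\big(T\le c_0W\log(1/\delta)\big)\ge1-\delta,\tag{7}
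$$

*where*

$$
W=mn^2+\frac{\bar d(G)\,m\,q^2n^2R^2\log n}{\epsilon^2}.
$$

*The term $mn^2$, which is the cost of reading the input, can be omitted when $\epsilon\le qR$.*

*Proof.* By Lemma 1, the output costs at most $\mathrm{OPT}+\epsilon/2+\epsilon/8$.

Each iteration with $e_t<\epsilon'$ ends the run with probability $p$, by a fresh coin toss. From any time onwards, the expected number of such iterations up to $\tau$ is thus at most $1/p$. Together with Theorem 1, this gives

$$
\mathbb E_s(\tau-s)_+\le K+1/p\qquad(s\ge0).\tag{8}
$$

For $t\le\tau$, let $Z_t$ be $\operatorname{dist}(k_{t-1},k_t)$, plus $N$ if iteration $t$ performs the test. For $t>\tau$, let $Z_t=0$. Then $Z_t\le2N$, and Section 3 gives $T=\mathcal O\big(n^2(N+\sum_tZ_t)\big)$.

By averaging, some $r\in\Gamma$ satisfies $\sum_{k\in\Gamma}\operatorname{dist}(r,k)\le(q-1)\bar d$, and hence $\mathbb E_{t-1}\operatorname{dist}(r,k_t)\le\bar d$. By the triangle inequality,

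$$
\sum_{s<t\le\tau}\operatorname{dist}(k_{t-1},k_t)\le N+2\sum_{s<t\le\tau}\operatorname{dist}(r,k_t).
$$

The event $\{t\le\tau\}$ is determined before iteration $t$. Using (8) and $pN=\bar d$, we get

$$
\mathbb E_s\sum_{t>s}Z_t\le N+(2\bar d+pN)(K+1/p)=4N+3\bar dK=:A .
$$

Since $n^2A=\mathcal O(W)$, the case $s=0$ bounds $\mathbb E[T]$. Lemma 3 with $z=2N$ and $j=\lceil\log_2(1/\delta)\rceil$ gives the tail bound. Finally, if $\epsilon\le qR$, the second term of $W$ is at least $mn^2\log2$. ∎

## 5 Extension to graphs with cycles

The tree structure entered only through the clusters of Section 3. The following standard notion records what was used about them.

**Definition 1.** A *junction tree* for $G$ is a tree $\mathcal T$ whose nodes, the clusters, are subsets of $V$. Every edge of $G$ must lie in a cluster, and the clusters containing any given vertex must form a nonempty connected subtree. Its *width* is the largest cluster size minus one. The *tree-width* $w(G)$ is the least possible width.

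As in Fan et al. (2022), we are given a junction tree of width $w(G)$ and the cost in the form $\mathbf C=\sum_c\mathbf C_c(\mathbf x_c)$ with $\mathbf C_c\ge0$. Each $k\in\Gamma$ has its own leaf cluster $\{k\}$. Let $N$ be the number of clusters, and let $\bar d(\mathcal T)$ be the average distance between these leaves. Algorithm 1 then applies as written.

**Theorem 3.** *For any graph $G$, Algorithm 1 stops almost surely, returns an $\epsilon$-approximation of (1), and satisfies (7) with*

$$
W=Nn^{w(G)+1}+\frac{\bar d(\mathcal T)\,m\,q^2n^{w(G)+1}R^2\log n}{\epsilon^2}.
$$

*If $\mathcal T$ has no other leaves, as Fan et al. assume, the first term can be omitted when $\epsilon\le qR$.*

*Proof.* Let $c$ be a leaf cluster with neighbour $c'$. By connectedness, the variables in $c\setminus c'$ occur in no other cluster, and deleting $c$ preserves connectedness. The propagation scheme of Section 3 therefore remains valid, with $\mathcal O(n^{w(G)+1})$ operations per move. The proof of Theorem 2 applies with this cost in place of $\mathcal O(n^2)$.

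If there are no other leaves, the paths from the leaf $r$ chosen in that proof to the rest of $\Gamma$ cover $\mathcal T$. Hence $N\le1+(q-1)\bar d\le m\bar d$, which gives the last claim. ∎

## 6 Discussion of the results

Average distances are at most diameters, so Theorems 2 and 3 contain Theorems 2, 3 and 4 of Fan et al. (2022). Their high-probability bounds are stated with the diameter, whereas (7) holds with the average distance. Their Theorem 1 is an intermediate iteration bound in which $\eta$ and $\epsilon'$ are unrelated. Our proof does not need it, but Appendix B derives it from (6) with the same constants.

For general graphs, Fan et al. take $R=\max_{k\in\Gamma}\|\mathbf C_{c(k)}\|_\infty$, where $c(k)$ is the cluster adjacent to the leaf $\{k\}$. This choice satisfies (2) when $x_k$ enters the cost only through $\mathbf C_{c(k)}$, a condition that their bound on the potentials uses implicitly. Some such condition is necessary, since inserting a cost-free copy of $\{k\}$ next to each leaf would make their constant zero. Condition (2) covers their setting, and it also covers costs in which $x_k$ occurs in several clusters.

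For the problems that they call balanced, where $qR=\mathcal O(\|\mathbf C\|_\infty)$, the leading term of $W$ is

$$
\mathcal O\big(\bar d(\mathcal T)\,m\,n^{w(G)+1}\|\mathbf C\|_\infty^2\,\epsilon^{-2}\log n\big).
$$

For Example 1 it is $\mathcal O(Ln^2\|C\|_\infty^2\,\epsilon^{-2}\log n)$.

## 7 Conclusion

The complexity of Sinkhorn belief propagation can be established without reference to the regularized problem that the iteration solves. Measured against the linear program itself, accuracy and convergence follow from the same comparison. The graph enters only through the cost of carrying a root along a junction tree.

## References

- J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- J. Altschuler and P. Parrilo. Near-linear convergence of the Random Osborne algorithm for matrix balancing. *Mathematical Programming*, 2023.
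- B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu and C. Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
- S. J. K. Chin and M. Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814, 2026.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- J. Fan, I. Haasler, J. Karlsson and Y. Chen. On the complexity of the optimal transport problem with graph-structured cost. *AISTATS*, 2022. arXiv:2110.00627.
- J. Fan, I. Haasler, Q. Zhang, J. Karlsson and Y. Chen. A parallel framework for graphical optimal transport. arXiv:2406.10849, 2024.
- S. Lauritzen and D. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 1988.
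- J. Lengler. Drift analysis. In *Theory of Evolutionary Computation*, Springer, 2020.
- T. Lin, N. Ho, M. Cuturi and M. I. Jordan. On the complexity of approximating multimarginal optimal transport. *JMLR*, 2022.
- J. Luo, D. Yang and K. Wei. Improved complexity analysis of the Sinkhorn and Greenkhorn algorithms for optimal transport. arXiv:2305.14939, 2023.
- Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.
- G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
- Y. W. Teh and M. Welling. On improving the efficiency of the iterative proportional fitting procedure. *AISTATS*, 2003.

## A Deferred proofs

### A.1 Proof of Lemma 1

Just after $\lambda_k$ is updated, the $k$-th marginal equals $\mu_k$. By (3), this means that

$$
e^{-\lambda_k(x_k)/\eta}=\sum_{\mathbf x\setminus x_k}e^{-\mathbf C(\mathbf x)/\eta}\,\omega(\mathbf x\setminus x_k)
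$$

for positive weights $\omega$ that do not depend on $x_k$. By (2), changing $x_k$ multiplies each summand by at most $e^{R/\eta}$. Hence $\max\lambda_k-\min\lambda_k\le R$. This also holds initially, so it holds at all times. Subtracting from each $\lambda_k$ the midpoint of its range, we find that the potentials $\lambda_k$ of any iterate satisfy

$$
\Big|\sum_{k\in\Gamma}\langle\lambda_k,P_k(\mathbf B_t)-\mu_k\rangle\Big|\le\tfrac12Re_t.\tag{9}
$$

Taking logarithms in (3) gives, for every probability tensor $\mathbf Y$,

$$
\eta\,\langle\mathbf Y,\log(\mathbf B_t/\mathbf M)\rangle=\sum_{k\in\Gamma}\langle\lambda_k^t,P_k(\mathbf Y)\rangle-\langle\mathbf C,\mathbf Y\rangle.\tag{10}
$$

First take $\mathbf Y=\mathbf B_t$. The left side is $\eta\,\mathrm{KL}(\mathbf B_t\,|\,\mathbf M)\ge0$, so (9) gives $\langle\mathbf C,\mathbf B_t\rangle\le D_t+\frac12Re_t$. Together with (5) and the feasibility of $\widehat{\mathbf B}_t$, this proves the first claim.

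Now take $\mathbf Y$ optimal in (1). The right side of (10) is $D_t-\mathrm{OPT}$. Since the entries of $\mathbf B_t$ are at most $1$, the left side is at most

$$
-\eta\langle\mathbf Y,\log\mathbf M\rangle=\eta(m-q)\log n-\eta\sum_{k\in\Gamma}\langle\mu_k,\log\mu_k\rangle\le\eta\,m\log n.\qquad∎
$$

### A.2 Proof of Lemma 2

Let $a_k=\|P_k(\mathbf B_t)-\mu_k\|_1$. If $k_{t+1}=k$, then (4) and Pinsker's inequality give

$$
D_{t+1}-D_t=\eta\,\mathrm{KL}\big(\mu_k\,|\,P_k(\mathbf B_t)\big)\ge\tfrac\eta2a_k^2 .
$$

Since $a_{k_t}=0$, the mean of $a_k$ over $k\in\Gamma\setminus\{k_t\}$ is $e_t/(q-1)$. The mean of $a_k^2$ is at least the square of this number. ∎

### A.3 Proof of Lemma 3

Let $S=\sum_tZ_t$, fix $x\ge0$, and let $\sigma$ be the first time at which the partial sum exceeds $x$. On $\{\sigma=s\}$ that partial sum is at most $x+z$. So on this event, $S>x+z+2A$ requires $\sum_{t>s}Z_t>2A$, which has conditional probability at most $\frac12$ by Markov's inequality. Summing over $s$ gives

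$$
\mathbb P(S>x+z+2A)\le\tfrac12\,\mathbb P(\sigma<\infty)=\tfrac12\,\mathbb P(S>x).
$$

The claim follows by induction on $j$. ∎

## B The iteration bound for arbitrary parameters

**Proposition 1.** *Let $\eta,\epsilon'>0$ satisfy $\eta\le R/\epsilon'$. Let $\tau$ be the first $t\ge1$ with $e_t<\epsilon'$, and let $K'=8q^2R/(\eta\epsilon')$. Then $\mathbb E[\tau]\le K'$, and $\mathbb P(\tau\le6K'\log(1/\delta))\ge1-\delta$ for all $\delta\in(0,\frac12)$.*

*Proof.* Let $\mathbf B'$ be any tensor reachable by one or more updates, with potentials $\lambda'_k$ and value $D'$. Write (10) with $\mathbf Y=\mathbf B_t$ for both $\mathbf B_t$ and $\mathbf B'$, subtract, and apply (9) twice:

$$
0\le\eta\,\mathrm{KL}(\mathbf B_t\,|\,\mathbf B')=\sum_{k\in\Gamma}\langle\lambda_k^t-\lambda_k',P_k(\mathbf B_t)\rangle\le D_t-D'+Re_t .
$$

Thus the supremum $D^*$ of all such values $D'$ satisfies $0\le D^*-D_t\le Re_t$.

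Now use (6) with $g_t=D^*+R\epsilon'-D_t$. Here $g_t\ge R\epsilon'$, and $g_t\le2Re_t$ whenever $e_t\ge\epsilon'$. Telescoping as in Theorem 1 gives, for all $s\ge0$,

$$
\mathbb E_s(\tau-s)_+\le1+\frac{8(q-1)^2R}{\eta\epsilon'}\le K'.
$$

Apply Lemma 3 with $Z_t=\mathbf 1\{t\le\tau\}$. With probability at least $1-\delta$,

$$
\tau\le(2K'+1)\lceil\log_2(1/\delta)\rceil\le6K'\log(1/\delta),
$$

where the last step uses $K'\ge32$ and $\lceil\log_2(1/\delta)\rceil\le2\log_2(1/\delta)$. ∎
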